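# The Price of Not Knowing Which Block Model Is True

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nested Block Model of Noroozi and Pensky arranges the block models with $K$ communities into levels $L=1,\dots,K$, from the Degree Corrected Block Model (DCBM) to the Popularity Adjusted Block Model (PABM). It was proposed so that these models could be tested against each other, and so that one could cluster without choosing between them. We determine the cost of both tasks for fixed $K$.

Let $s$ be the signal-to-noise ratio of the communities. The minimax separation for testing level $L$ against the PABM, in normalized squared Frobenius distance, is of order $\sqrt n+n\ln^2 s/s$. In polynomial time one can attain the order $n$, the estimation error of the PABM itself. We show that low-degree polynomials do no better, and we give reductions from planted clique problems that match this order in dense networks. The gap is present with two balanced and well separated communities. Likewise, if the model is unknown, labels can be certified up to $n\ln s/s$ errors and no fewer, and the computational barrier is at $n/\sqrt s$ errors.

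**AMS Subject Classification:** Primary: 62H30, 62C20. Secondary: 05C80, 68Q17.

## 1 Introduction

Let $A$ be the adjacency matrix of a simple undirected graph on $n$ nodes, whose entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}$. A block model describes $P$ through a labeling $z:[n]\to[K]$ with communities $G_k=z^{-1}(k)$. In the Stochastic Block Model (SBM), $P_{ij}$ depends only on $z(i)$ and $z(j)$. The DCBM of Karrer and Newman (2011) adds one weight per node. The PABM of Sengupta and Chen (2018) gives each node a separate weight toward every community.

Noroozi and Pensky (2020) joined these models into one family, the Nested Block Model (NBM). The communities are grouped into $L$ meta-communities, and a node has one weight per meta-community. They proposed two uses for the family: clustering without first deciding which model holds, and testing one model against another. Their results concern estimation of $P$ and identifiability in the absence of noise, so neither use came with a guarantee.

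Much is now known within a given model. Gao et al. (2018) found the minimax clustering error in the DCBM, which is exponentially small and attainable in polynomial time. For the PABM, see Noroozi et al. (2021), Koo et al. (2023), Yuan et al. (2025) and Dreveton et al. (2025). Less is known about choosing between models. Lei (2016) tested the fit of the SBM, and Mukherjee and Sen (2017) found detection thresholds for degree corrections. Yanchenko et al. (2026) applied universal inference to network model selection. The closest work is Bhadra et al. (2025), who test the DCBM against the PABM. They prove consistency for degrees growing faster than $\ln n$, using global minimizers of nonconvex spectral criteria. We know of no optimal rate, and of no computational lower bound, for testing a level of the hierarchy against the PABM.

The objective of this paper is to find the cost of both uses of the hierarchy, at every level $L<K$. The results are summarized below, up to constant factors. The terms are defined in Section 2.

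| | Separation needed to test level $L$ | Errors in certified labels |
|---|---|---|
| Any procedure | $\sqrt n+n\ln^2 s/s$ | $n\ln s/s$ |
| Polynomial time | $n$ | $n/\sqrt s$ |
| Polynomial time, if the network is known to be assortative and $s\ge C\ln n$ | $\sqrt n$ | $0$ |

The first and third rows are unconditional and optimal. In the second row the upper bounds are unconditional. The lower bounds hold for polynomials of degree up to order $n/s$. In dense networks they also follow, up to a factor $n^{o(1)}$, from planted clique hypotheses (Theorem 4).

Two facts lie behind these results. First, a planted subgraph can be absorbed into a PABM without adding a community or disturbing the balance of the existing ones. Second, apart from a dense perturbation of size $\sqrt n$, no PABM is harder to detect than such a subgraph.

For the planted subgraph itself we use known tools. The scan statistic and the truncated second moment are as in Verzelen and Arias-Castro (2015). Degree matching is as in Jin et al. (2023), who found a computational gap for detecting a *small* community. The low-degree calculation follows the method described by Kunisky et al. (2019). The reductions use devices of Ma and Wu (2015), Brennan et al. (2018) and Brennan and Bresler (2020); see also Hajek et al. (2015).

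## 2 The hierarchy and the two problems

Let $\mathcal N_L$ be the set of all matrices of the form
$$
P_{ij}=B_{z(i),z(j)}\,H_{i,\pi(z(j))}\,H_{j,\pi(z(i))},\qquad i,j\in[n].
$$
Here $z:[n]\to[K]$ and $\pi:[K]\to[L]$ are arbitrary maps, $B$ is symmetric, and $B$ and $H$ are nonnegative. We say that the pair $(P,z)$ has *level* $L$. Level $1$ is the DCBM, level $K$ is the PABM, and $\mathcal N_1\subset\dots\subset\mathcal N_K$. The rows of one community and the columns of one meta-community form a submatrix of rank at most one. In particular, every block $G_k\times G_l$ has rank at most one, and $\operatorname{rank}P\le K^2$.

Fix $K\ge2$, $L<K$, $\alpha\in(0,1/4)$, and a constant $\kappa>0$ that is small enough in terms of $K$. Decreasing $\kappa$ only enlarges the classes below. The sparsity $\rho\in(0,1]$ and the community strength $\delta\in(0,1]$ may depend on $n$. Put
$$
d=n\rho,\qquad s=d\delta^2,
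$$
and assume $s\ge e$. Thus $d$ is the order of the degrees, and $s$ is the usual signal-to-noise ratio. Write
$$
P_{ij}=\theta_i\theta_j e^{-Y_{ij}},\qquad \theta_i=\sqrt{P_{ii}}. \tag{1}
$$
In a PABM, $Y_{ij}=0$ when $z(i)=z(j)$. Let $\mathcal P$ be the set of PABM pairs $(P,z)$ that satisfy:

**A1.** $|G_k|\ge\kappa n$ for all $k$, and $\kappa\rho\le P_{ij}\le\rho$ for all $i,j$.

**A2.** $|Y_{ij}|\le\delta/\kappa$ for all $i,j$.

When $\delta=1$, A2 follows from A1. For $i\in G_k$ and $i'\in G_{k'}$, take the vector $\delta^{-1}\ln(P_{ij}/P_{i'j})$, $j\in G_l$, subtract its mean, and extend it by zero outside $G_l$. Call the result $u^{kk'l}$. It does not depend on $i$ or $i'$, and its entries are at most $4/\kappa$ in absolute value.

A *null pair* is a pair in $\mathcal P$ of level $L$ whose communities and meta-communities are distinct in the following sense.

**A3.** $Y_{ij}\ge\kappa\delta$ whenever $z(i)\ne z(j)$.

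**A4.** $\max_l\|u^{kk'l}\|^2\ge\kappa n$ whenever $\pi(k)\ne\pi(k')$.

Assumption A3 is assortativity. For the DCBM it reads $B_{kl}\le e^{-\kappa\delta}\sqrt{B_{kk}B_{ll}}$, and A4 is void. In general, A4 says that two columns of $H$ fail to be proportional on at least one community.

**Testing the level.** Measure the lack of fit of level $L$ by
$$
D_L(P)=\rho^{-1}\inf_{Q\in\mathcal N_L}\|P-Q\|_F^2 .
$$
We test
$$
H_0:\ (P,z)\text{ is a null pair}\qquad\text{against}\qquad H_1:\ (P,z)\in\mathcal P,\ \ D_L(P)\ge r .
$$
The risk $\mathcal R(\phi,r)$ of a test $\phi$ is the sum of its maximal errors of the two kinds.

**Clustering without knowing the model.** Let $\mathrm{Ham}(z,z')$ be the number of nodes on which two labelings differ, minimized over permutations of the labels. Consider a procedure that either returns a labeling $\hat z$ or abstains. It *certifies radius* $m$ if both of the following hold.

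1. Under every null pair, it abstains with probability at most $\alpha$.
2. Under every $(P,z)\in\mathcal P$, it returns a labeling with $\mathrm{Ham}(\hat z,z)>m$ with probability at most $\alpha$.

The procedure has to answer only when the network is well behaved. It is simply not told that this is so.

All procedures may use $K,\kappa,\rho,\delta$. Only the orders of $\rho$ and $\delta$ matter, since constant factors can be absorbed into $\kappa$. The letters $c,C$ denote positive constants that depend only on $K,\kappa,\alpha$. We write $X_i$ for a row of $X$, $X_T$ for the rows indexed by $T$, and $\|\cdot\|$ for the Euclidean or operator norm.

## 3 Mimics

Take a two-block SBM with probability $p$ within communities and $q<p$ between them. Choose a small set $T\subset G_1$. Lower the probability inside $T$ from $p$ to $q^2/p$, and change nothing else. On the three groups $G_1\setminus T$, $T$, $G_2$, the probabilities become
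$$
\begin{pmatrix} p&p&q\\ p&q^2/p&q\\ q&q&p\end{pmatrix}.
$$
This matrix has rank three, so it is not a two-community DCBM. However, its lower right $2\times2$ corner has rank one. Hence it is a PABM with the two communities $G_1\setminus T$ and $G_2\cup T$.

We call the nodes of $T$ *mimics*. They belong to the second community, yet they connect to everybody outside $T$ exactly as members of the first one do. Only the edges among the mimics can reveal them.

If $1-q/p$ is of order $\delta$, then $m$ mimics produce a lack of fit of order $\rho\delta^2m^2$. An exhaustive search detects them once $m$ reaches $n\ln s/s$, and a spectral method once $m$ reaches $n/\sqrt s$. These two sizes correspond to the separations $n\ln^2s/s$ and $n$.

## 4 Detectability of the level and of the communities

Put
$$
r_*=\sqrt n+\frac{n\ln^2 s}{s}.
$$

**Theorem 1.** *There is a test $\phi$ with $\mathcal R(\phi,Cr_*)\le\alpha$. For $n\ge C$, every test satisfies $\mathcal R(\phi,cr_*)\ge1-\alpha$.*

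**Theorem 2.** *There is a procedure that certifies radius $Cn\ln s/s$. For $n\ge C$, no procedure certifies radius $cn\ln s/s$.*

Both theorems cover the whole range from bounded degrees to dense networks. The second term of $r_*$ dominates until $s$ reaches $\sqrt n\ln^2n$.

One procedure gives both upper bounds. Let $\hat A$ be obtained from $A$ by deleting all edges at nodes of degree greater than $8d$. Let $\tilde P$ be the best approximation of $\hat A$ of rank at most $K^2$. For a set of rows $R$ and a vector $f$, define
$$
U(R,f)=\|\hat A_Rf\|^2-\sum_{i\in R}\sum_j(\hat A-\tilde P)_{ij}^2f_j^2 .
$$
Let $\mathcal F(P,z)$ be the collection of the vectors $1_{G_l}$ and $u^{kk'l}$. Put $m_0=\lceil C_0n\ln s/s\rceil$ and $m_1=2K^2m_0$. The constants $\gamma,C_0,C_1$ are chosen in Section 7.1.

**Algorithm 1.** Search for a null pair $(P^0,z^0)$, with communities $G^0_k$ and meta-community map $\pi$, that passes four checks:

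- **(T1)** $\|\tilde P-P^0\|_F^2\le C_1d$.
- **(T2)** $|1_T^\top(\hat A-P^0)1_T|\le\gamma\rho\delta m_0^2$ whenever $|T|=m_0$.
- **(T3)** $\|(\hat A-P^0)_Tf\|^2\le C_1dr_*$ whenever $|T|\le m_1$ and $f\in\mathcal F(P^0,z^0)$.
- **(T4)** For all $k$ and all $l\ne l'$ with $\pi(l)=\pi(l')$, there is $\beta\in[\kappa^2,\kappa^{-2}]$ such that $U(G^0_k,\,1_{G^0_l}-\beta1_{G^0_{l'}})\le C_1dr_*$.

If such a pair exists, accept $H_0$ and return $z^0$. Otherwise reject and abstain.

**Remark 1. Choosing the level.** Let $\hat L$ be the smallest level that Algorithm 1 accepts, with $\hat L=K$ if there is none. The proof uses a single event for all levels, of probability at least $1-\alpha$. On this event, $D_{\hat L}(P)\le Cr_*$ for any $(P,z)\in\mathcal P$, and $\hat L\le L$ for a null pair of level $L$.

## 5 Implementation in polynomial time

Call a PABM pair *assortative* if it satisfies A1–A3 with $\kappa$ replaced by $\kappa'=\kappa e^{-1/\kappa}$. Fix $z'$ and $\pi$. The entrywise logarithms of the matrices $Q$ for which $(Q,z')$ is assortative and has level $L$ with this $\pi$ form a polytope.

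**Algorithm 2.**

1. Normalize the rows: $\tilde p_i=\tilde P_i/(\tilde P_i1)$, with $\tilde p_i=0$ if the denominator vanishes.
2. For each node $i$, take the ball of radius $C_2\delta/\sqrt n$ around $\tilde p_i$ in the row space of $\tilde P$. Divide it by a grid into a bounded number of cells of diameter less than $c_2\delta/\sqrt n$, and treat its complement as one more cell. List all labelings that are constant on the cells.
3. Clip $\tilde P$ to $[\kappa\rho,\rho]$ and take its entrywise logarithm. For each listed $z'$ and each $\pi$, project this matrix on the polytope above, if it is nonempty, and exponentiate to get $Q$.
4. If some $Q$ satisfies $\|Q-\tilde P\|_F^2\le C_3d$, accept and return its labeling. Otherwise reject and abstain.

The list has $O(n)$ members, and each projection is a convex quadratic program.

**Theorem 3.** *For suitable $c_2,C_2,C_3$, Algorithm 2 runs in polynomial time, has $\mathcal R(\phi,Cn)\le\alpha$, and certifies radius $Cn/\sqrt s$.*

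The *planted clique hypothesis* concerns testing $G(N,1/2)$ against the same graph with a random clique of size $k\le N^{1/2-\varepsilon}$, for fixed $\varepsilon>0$. It states that the two errors of any randomized polynomial-time test sum to at least $1-o(1)$. In the *partite* version (Brennan and Bresler, 2020), the vertices form $k$ known equal parts, and the clique has one uniformly chosen vertex in each. In (b) and (c) below, $\rho$ and $\delta$ are sequences computable in polynomial time, and $\varepsilon\in(0,1/2)$ is fixed.

**Theorem 4.**

*(a) There are a null pair $(P^0,z^0)$ and a prior on $(P,z)$ with the following properties. With probability $1-o(1)$, the prior gives a pair in $\mathcal P$ with $D_L(P)\ge cn$ and $\mathrm{Ham}(z,z^0)\ge cn/\sqrt s$. Every polynomial $f(A)$ of degree at most $cn/s$ satisfies*
$$
|\mathbb E_1f-\mathbb E_0f|\le\alpha\,(\operatorname{Var}_0f)^{1/2},
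$$
*where the index $0$ refers to $P^0$ and the index $1$ to the mixture over the prior.*

*(b) Under the planted clique hypothesis, every polynomial-time test has $\mathcal R(\phi,sn^{-\varepsilon})\ge1-o(1)$. No polynomial-time procedure certifies radius $n^{1/2-\varepsilon}$ for large $n$.*

*(c) If $L\le K-2$, then under the partite hypothesis the same holds with separation $dn^{-\varepsilon}$ and radius $n^{1/2-\varepsilon}/\delta$.*

Part (b) matches the exponents in Theorem 3 when $s=n^{1-o(1)}$. Part (c) matches them for every $\delta$ when $\rho=n^{-o(1)}$. For example, take $K=2$ with constant $\rho$ and $\delta$. The DCBM can then be told from the PABM at separation $\sqrt n$, but a polynomial-time test at separation $n^{1-\varepsilon}$ would refute the planted clique hypothesis.

Mimics violate A3. If such nodes are ruled out in advance, the gap disappears.

**Theorem 5.** *Suppose that $s\ge C\ln n$ and that $\mathcal P$ is restricted to the pairs satisfying A3. Then $z$ can be recovered exactly, in polynomial time, with probability at least $1-\alpha$. The minimax separation is of order $\sqrt n$, and it is attained in polynomial time.*

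## 6 Discussion

Fitting the NBM without choosing a level has a real cost. When $s\ge C\ln n$, an assortative DCBM can be clustered without error. If the same network is only known to lie in the hierarchy, about $n\ln s/s$ of its labels cannot be vouched for. Theorem 4 indicates that this number rises to $n/\sqrt s$ for efficient procedures. It also indicates that an efficient test of the level is, in the worst case, no more sensitive than estimating $P$ and measuring the lack of fit.

The results are for fixed $K$ and degrees of a common order. We have not optimized the constants, and those in Algorithm 2 grow very quickly with $K$. Outside the ranges matched by Theorem 4(b) and (c), the evidence for the full computational rate is the low-degree bound.

## 7 Proofs

Lemmas 1–4 are stated and proved in Section 7.6. For a set of nodes $G$, write $\Theta(G)=\sum_{i\in G}\theta_i$. Put $\Xi=\hat A-P$ and
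$$
F(R,f)=\|\Xi_Rf\|^2-\sum_{i\in R}\sum_j\Xi_{ij}^2f_j^2 .
$$

In the upper bounds we assume $s\ge s_0$, where $s_0$ is a large constant chosen last. For $s<s_0$ the claims are trivial. Indeed, the radii can be taken larger than $n$. Also, $\theta\theta^\top\in\mathcal N_L$ gives $D_L(P)\le Cns_0$, so the alternative is empty for a large enough constant.

### 7.1 Proof of the upper bounds in Theorems 1 and 2

Take $\gamma$ from Lemma 3 and then $C_0$ from Lemma 1. Work on the event of Lemma 1. Note that
$$
m_1\ln s+\rho\delta^2m_1^2\le Cr_*. \tag{2}
$$

The matrix $\tilde P-P$ has rank at most $2K^2$ and operator norm at most $2\|\Xi\|$. Hence
$$
\|\tilde P-P\|_F^2\le Cd, \tag{3}
$$
and its nuclear norm is at most $C\sqrt d$. Substitute $\hat A-\tilde P=\Xi-(\tilde P-P)$ in the definition of $U$, and bound the cross term by duality of the operator and nuclear norms. For all $R$ and all $f$ with bounded entries, this gives
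$$
U(R,f)=\|P_Rf\|^2+2\langle P_Rf,\Xi_Rf\rangle+F(R,f)+O(d). \tag{4}
$$

Suppose first that $(P,z)$ is a null pair. For $C_1$ large, it passes (T1)–(T3) by (3) and Lemma 1(ii), (iii). If $\pi(l)=\pi(l')$, the ratio $P_i1_{G_l}/P_i1_{G_{l'}}$ equals a constant $\beta\in[\kappa^2,\kappa^{-2}]$ for $i\in G_k$. With this $\beta$ we have $P_{G_k}f=0$, so (T4) follows from (4) and Lemma 1(iv). Thus the algorithm accepts.

Now let $(P,z)\in\mathcal P$ be arbitrary, and suppose that some null pair $(P^0,z^0)$ passes the checks. It suffices to show that $\mathrm{Ham}(z,z^0)\le m_1$ and $D_L(P)\le Cr_*$.

Put $\Delta=P-P^0$, so that $\|\Delta\|_F^2\le Cd$. Match the labels optimally, and set
$$
S=\{i:z(i)\ne z^0(i)\},\qquad m=|S|,\qquad J_k=G_k\cap G_k^0 .
$$

**Step 1. Few labels are wrong.** If $m>m_1$, Lemma 3(b) gives a set $T$ of size $m_0$ with $1_T^\top(P^0-P)1_T\ge3\gamma\rho\delta m_0^2$. This contradicts (T2) and Lemma 1(ii). Hence $m\le m_1$, and $|J_k|\ge\kappa n/2$.

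**Step 2. Fewer meta-community labels are wrong.** Let $S'=\{i:\pi(z(i))\ne\pi(z^0(i))\}$. We claim that
$$
|S'|\le Cr_*/s. \tag{5}
$$

First, corresponding vectors $f\in\mathcal F(P,z)$ and $f_0\in\mathcal F(P^0,z^0)$ satisfy $\|f-f_0\|^2\le Cm_1$. This is clear for the indicators. For $f=u^{kk'l}$, average the definition over $i\in J_k$ and $i'\in J_{k'}$, and use $\|\ln P-\ln P^0\|_F^2\le Cn/\rho$. It follows that, on $J_l$, the difference $f-f_0$ is a constant plus a vector of squared norm at most $Cn/s$. Both $f$ and $f_0$ are bounded and sum to zero, so the constant is $O(m/n+s^{-1/2})$. Outside $J_l$, the difference is bounded and supported on $S$. This proves the bound.

Since $\Delta=(\hat A-P^0)-\Xi$, check (T3) and Lemma 1(i), (iii) give
$$
\|\Delta_Sf_0\|\le\|(\hat A-P^0)_Sf_0\|+\|\Xi_Sf\|+\|\Xi\|\,\|f-f_0\|\le C\sqrt{dr_*}. \tag{6}
$$

Take $i\in S'$, with $z(i)=k$ and $z^0(i)=k'$. Let $u_0$ be a vector $u^{kk'l}$ of $P^0$ with $\|u_0\|^2\ge\kappa n$, as provided by A4. For a positive row $v$, put $\mu(v)=vu_0/v1_{G^0_l}$. Choose $i'\in J_k$ with $\|\Delta_{i'}\|^2\le Cd/n$. We make three comparisons.

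- On $G_l^0$, the row $P^0_{i'}$ is proportional to the entrywise product of $P^0_i$ and $e^{\delta u_0}$. So $\mu(P^0_{i'})-\mu(P^0_i)$ is the integral over $\tau\in[0,\delta]$ of the variance of $u_0$ under the law tilted by $e^{\tau u_0}$. All masses of this law are at least $c/n$. Hence the difference is at least $c\delta$.
- By the choice of $i'$, we have $|\mu(P_{i'})-\mu(P^0_{i'})|\le C/\sqrt d=C\delta/\sqrt s$.
- The ratio $P_{ij}/P_{i'j}$ is constant on $J_l$, and it is within a factor $e^{C\delta}$ of that constant elsewhere. Hence $|\mu(P_i)-\mu(P_{i'})|\le C\delta m/n$.

Therefore $\mu(P_i)-\mu(P_i^0)\ge c\delta$, which forces $|\Delta_iu_0|+|\Delta_i1_{G_l^0}|\ge cd\delta$. Summing the squares over $S'$ and using (6) proves (5).

**Step 3. The contrasts are small.** Let $R=G_k^0$ and $f=1_{G_l^0}-\beta1_{G^0_{l'}}$ be as in (T4). We claim that
$$
\|P_Rf\|^2\le Cdr_*. \tag{7}
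$$
Write $f=g+h$, where $g=1_{G_l}-\beta1_{G_{l'}}$. The vector $h$ is bounded and supported on $S$. By Lemma 1(i), (iii), we have $\|\Xi h\|^2\le Cdm$ and $\|\Xi_Sf\|^2\le Cdr_*$. Also, every row and column of $\Xi$ has squared norm at most $Cd$. Since $R$ and $G_k$ differ only within $S$,
$$
F(R,f)=F(G_k,f)+O(dr_*)=F(G_k,g)+2h^\top\Xi_{G_k}^\top\Xi_{G_k}g+O(dr_*).
$$
This is $O(dr_*)$ by Lemma 1(iv), (v). Lemma 1(vi) and the bound on $\|\Xi h\|$ give
$$
|\langle P_Rf,\Xi_Rf\rangle|\le C\|P_Rf\|\sqrt{dr_*}.
$$
Now (4) and (T4) imply (7).

**Step 4. Construction of a nearby matrix of level $L$.** Put
$$
x_{il}=P_i1_{J_l},\qquad N_{kl}=1_{J_k}^\top P1_{J_l},\qquad q_{il}=x_{il}/N_{z^0(i),l}.
$$
These are of orders $d$, $nd$ and $1/n$, respectively. By (1) and A2,
$$
P_i1_{G_l^0}=x_{il}\,\Theta(G_l^0)/\Theta(J_l)+O(\rho\delta m).
$$
Let $\pi(l)=\pi(l')$. By (7) and (2), for each $k$ there is $\beta'$ with
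$$
\sum_{i\in G_k^0}(x_{il}-\beta'x_{il'})^2\le Cdr_* .
$$
Summing the differences over $J_k$ gives $|N_{kl}-\beta'N_{kl'}|\le C\sqrt{ndr_*}$. So the last display remains true with $\beta'$ replaced by $N_{kl}/N_{kl'}$. Dividing by $N_{kl}^2$ and summing over $k$, we obtain
$$
\sum_{i=1}^n(q_{il}-q_{il'})^2\le\frac{Cr_*}{n^2d}. \tag{8}
$$

For each meta-community $a$ choose one of its communities $l_a$, and put $H_{ia}=q_{i,l_a}$. Define $Q\in\mathcal N_L$ by
$$
Q_{ij}=N_{z^0(i),z^0(j)}\,H_{i,\pi(z^0(j))}\,H_{j,\pi(z^0(i))}.
$$
For $i\in G_k$ and $j\in J_l$, the rank one property of $P$ gives the exact identity
$$
P_{ij}=x_{il}x_{jk}/N_{kl}=N_{z^0(i),l}\,q_{il}\,q_{jk}.
$$
If $i\notin S'$, then $\pi(k)=\pi(z^0(i))$, and so
$$
|P_{ij}-Q_{ij}|\le Cd\,\big(|q_{il}-H_{i,\pi(l)}|+|q_{jk}-H_{j,\pi(k)}|\big).
$$
By (8), these entries and their transposes contribute at most $C\rho r_*$ to $\|P-Q\|_F^2$.

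At most $2n|S'|+m^2$ entries remain. By (1), both $P_{ij}$ and $Q_{ij}$ equal $\theta_i\theta_je^{O(\delta)}$. So the remaining entries contribute at most $C\rho^2\delta^2(n|S'|+m^2)$, which is $O(\rho r_*)$ by (5) and (2). Hence $D_L(P)\le Cr_*$. ∎

### 7.2 Proof of the lower bounds in Theorems 1 and 2

**The null pair.** Let $z^0$ have nearly equal communities $G_1,\dots,G_K$, and let $n_1=|G_1|$. Communities $1,\dots,K-L+1$ form the first meta-community. Each remaining community is a meta-community by itself. Split $G_2$ into nearly equal parts $W_1,\dots,W_L$. Put
$$
p=\rho/2,\qquad t=\delta/10,\qquad b=\sqrt{1-t}.
$$
Let $B_{kk}=p$ and $B_{kl}=pb$ for $k\neq l$, except that $B_{23}=B_{32}=p(1-t)/(1+t)$ when $K\ge3$. Let $H_{ia}=1-t$ if $a\ge2$ and $i\in W_a$, and $H_{ia}=1$ otherwise. The resulting pair $(P^0,z^0)$ is a null pair for small $\kappa$, with A4 holding for $l=2$.

**The alternatives.** We perturb $P^0$ in two ways.

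- For $\sigma\in\{\pm1\}^{G_1}$ and $\eta>0$, obtain $P^\sigma$ by multiplying the entries $(i,j)$ and $(j,i)$, $i\in G_1$, $j\in G_2$, by $1+\eta\sigma_i$.
- For $\xi\in\mathbb R^{G_1}$, obtain $P^\xi$ by replacing the entries on $G_1\times G_1$ with $p(1-t\xi_i\xi_j)$.

We allow $\xi\in\{1,-y\}^{G_1}$ with $0\le y\le1/2$. If $L\le K-2$, we also allow $\xi\in\{1,-1,0\}^{G_1}$, and then set $y=0$. The nodes with $|\xi_i|=1$ are the mimics, and $M$ is their number. The labeling $z^\xi$ moves the nodes with $\xi_i=1$ to community 2, and those with $\xi_i=-1$ to community 3.

Let $\Lambda$ be the likelihood ratio of a mixture of alternatives with respect to $P^0$. The two errors of any test between them sum to at least $1-(\mathbb E_0\Lambda^2-1)^{1/2}$. Below, $\epsilon$ is a small constant.

**The term $\sqrt n$.** Take uniform signs $\sigma$ and $\eta^2=\epsilon/(d\sqrt n)$. By Lemma 4, $D_L(P^\sigma)\ge c\epsilon\sqrt n$ with probability $1-o(1)$. For an independent copy $\sigma'$,
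$$
\mathbb E_0\Lambda^2\le\mathbb E\exp\big(|G_2|\,\rho\eta^2\,\lambda_0\langle\sigma,\sigma'\rangle\big)\le\exp(nd^2\eta^4/2)=e^{\epsilon^2/2},
$$
where $\lambda_0=pb/(\rho(1-pb))\le1$.

**The term $n\ln^2s/s$.** Let $\omega=\epsilon\ln s/s$ and $y=\omega/(1-\omega)$. Let the $\xi_i$ be independent, equal to $1$ with probability $\omega$ and to $-y$ otherwise. They have mean zero and variance $y$. For an independent copy $\xi'$, the corresponding likelihood ratios satisfy
$$
\mathbb E_0\Lambda_\xi\Lambda_{\xi'}=\prod_{i<j}(1+\lambda\xi_i\xi_i'\xi_j\xi_j')\le e^{\lambda V^2/2}, \tag{9}
$$
where $V=\langle\xi,\xi'\rangle$ and $\lambda=pt^2/(1-p)\le s/n$.

Let $\Omega$ be the event $\omega n_1/2\le M\le2\omega n_1$. Its probability tends to one, since $\omega n_1\ge c\epsilon\ln n$. On $\Omega$ we have $\|\xi\|^2\le x_1:=3\omega n_1$. So $|V|\le x_1$ when both copies lie in $\Omega$.

The variable $V$ is a sum of independent centered terms bounded by one, with total variance $v=n_1y^2$. Bennett's inequality gives
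$$
\mathbb P(|V|>x)\le2e^{-v\psi(x/v)},\qquad \psi(u)=(1+u)\ln(1+u)-u .
$$
The function $\psi(u)/u^2$ decreases, and $\psi(u)\ge\frac u2\ln(1+u)$. Also $x_1/v\ge1/\omega\ge\sqrt s$. Hence, for $x\le x_1$,
$$
v\,\psi(x/v)\ge\frac{x^2\ln s}{12\,\omega n_1}\ge\frac{\lambda x^2}{12\epsilon}.
$$
Integrating this tail gives $\mathbb E\big[e^{\lambda V^2/2};\,|V|\le x_1\big]\le1+24\epsilon$. The prior conditioned on $\Omega$ therefore has $\mathbb E_0\Lambda^2\le1+24\epsilon+o(1)$. By Lemma 4, it is supported on pairs in $\mathcal P$ with
$$
D_L\ge c\epsilon^2n\ln^2s/s,\qquad \mathrm{Ham}(z^\xi,z^0)\ge c\epsilon n\ln s/s .
$$
This completes Theorem 1.

**Labels.** Suppose that a procedure certifies radius $m'$. Reject $P^0$ if it abstains or returns $\hat z$ with $\mathrm{Ham}(\hat z,z^0)>m'$. Under $P^0$ this happens with probability at most $2\alpha$. Under any pair in $\mathcal P$ with $\mathrm{Ham}(z,z^0)>2m'$, it happens with probability at least $1-\alpha$. Since $3\alpha<1-\alpha$, the last prior forces $m'\ge cn\ln s/s$. ∎

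### 7.3 Proof of Theorem 3

Work on the event of Lemma 1, so that (3) holds. If the algorithm accepts with $(Q,z')$, then $\|P-Q\|_F^2\le Cd$. So $D_L(P)\le Cn$, and Lemma 3(a) gives $\mathrm{Ham}(z,z')\le Cn/\sqrt s$.

It remains to show that the algorithm accepts every pair of level $L$ that satisfies A1–A3. The argument is also valid for $L=K$.

Let $p_i=P_i/(P_i1)$. By (1), any two of these vectors are within distance $C\delta/\sqrt n$. If $i\in G_k$ and $j\in G_l$ with $k\ne l$, then A3 gives
$$
\frac{p_i1_{G_k}}{p_i1_{G_l}}\ge e^{2\kappa\delta}\,\frac{p_j1_{G_k}}{p_j1_{G_l}} .
$$
All four sums are of order one. Hence $\|p_i-p_j\|\ge2c_2\delta/\sqrt n$ for some $c_2>0$.

Call $i$ good if $\|\tilde P_i-P_i\|\le\epsilon\rho\delta\sqrt n$. For a small constant $\epsilon$, good nodes satisfy $\|\tilde p_i-p_i\|\le c_2\delta/(2\sqrt n)$. By (3), at most $Cn/s$ nodes are not good. For large $C_2$, a ball centered at a good node contains all good nodes, and no cell of it contains good nodes of two communities. Thus the list contains a labeling $z'$ that agrees with $z$ on all good nodes.

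Let $i^*=i$ if $z'(i)=z(i)$. Otherwise let $i^*$ be any node of $G_{z'(i)}$. The matrix $Q^*_{ij}=\theta_i\theta_je^{-Y_{i^*j^*}}$, with labels $z'$, is assortative and has level $L$. Moreover,
$$
\|\ln Q^*-\ln P\|_F^2\le C\delta^2n\cdot n/s=Cn/\rho .
$$
By (3), the logarithm of the clipped $\tilde P$ is also within squared distance $Cn/\rho$ of $\ln P$. Hence so is its projection on the polytope that contains $\ln Q^*$. The resulting $Q$ satisfies $\|Q-P\|_F^2\le Cd$, and the algorithm accepts for large $C_3$. ∎

### 7.4 Proof of Theorem 4

We use $P^0$ and $P^\xi$ from Section 7.2. The claims about certified radii follow from the bounds on $M$, by the last paragraph of that section.

**(a)** Use the independent prior on $\xi$, now with $\omega=\epsilon/\sqrt s$. The claims about $D_L$ and $\mathrm{Ham}$ follow from Lemma 4.

Expand $f$ in the orthonormal basis of products of standardized edge variables under $P^0$. For degree at most $D$, the largest value of $(\mathbb E_1f-\mathbb E_0f)^2/\operatorname{Var}_0f$ is
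$$
\sum_{1\le|\Gamma|\le D}\lambda^{|\Gamma|}\Big(\mathbb E\prod_{ij\in\Gamma}\xi_i\xi_j\Big)^2\le\sum_{k=1}^D\frac{\lambda^k\,\mathbb EV^{2k}}{2^k\,k!}.
$$
Here $\Gamma$ runs over sets of edges within $G_1$, and $\lambda,V$ are as in (9). To see the inequality, expand $V^{2k}$. Every monomial has nonnegative expectation, and each $\Gamma$ with $k$ edges occurs $2^kk!$ times.

Bernstein's inequality gives $\mathbb EV^{2k}\le(Ckv)^k+(Ck)^{2k}$, where $v=n_1y^2$. So the $k$th term is at most $(C\lambda v)^k+(C\lambda k)^k$. We have $\lambda v\le4\epsilon^2$, and $\lambda k\le\epsilon$ if $D\le\epsilon n/s$. The sum is at most $C\epsilon$, which is less than $\alpha^2$ for small $\epsilon$.

**(b)** Take a planted clique instance on $G_1$, with $k=\lfloor n^{1/2-\varepsilon/3}\rfloor$. Replace each edge by a Bernoulli variable with mean $p(1-t)$, and each non-edge by one with mean $p(1+t)$. Generate the rest of the graph from $P^0$.

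Without a clique, the result follows $P^0$. With a clique, it follows $P^\xi$, where $\xi$ is the indicator of the clique. By Lemma 4, for large $n$ we have $D_L\ge c\rho\delta^2k^2\ge sn^{-\varepsilon}$ and $M=k>2n^{1/2-\varepsilon}$.

**(c)** Let $w$ be the smallest power of two exceeding $n^{1/2+\varepsilon/3}$, and let $k=\lfloor n_1/w\rfloor$. Take a partite instance with $k$ parts of size $w/4$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $\nu=\Phi^{-1}((1+t)/2)$, which is of order $\delta$, and $\mu_0=c/\sqrt{\ln n}$ with $c$ small. If $\nu>\mu_0$, then $\delta\ge c/\sqrt{\ln n}$, and the reduction in (b), applied on a subset of $G_1$, already suffices. Otherwise let $\ell$ be the largest power of two with $\mu:=\nu\ell\le\mu_0$. Since $\delta\ge n^{-1/2}$, the number $\ell$ divides $w$ for large $n$.

*Adding a diagonal.* Enlarge each part to size $w$ with new vertices, joined to all other vertices by fair coins. For each part draw $Z\sim\mathrm{Bin}(w,1/2)$. With probability $1-o(1)$, all these counts exceed $w/4$. Give loops to the old vertices and to $Z-w/4$ new ones, and shuffle the part.

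Without a clique, this is a symmetric matrix of independent fair bits, up to total variation $o(1)$. With a clique $\mathcal C$, compare it with the matrix that equals one on $\mathcal C\times\mathcal C$ and has independent fair bits elsewhere. The two have the same law given the loop counts. In the second matrix these counts are $1+\mathrm{Bin}(w-1,1/2)$, whose chi-square divergence from $\mathrm{Bin}(w,1/2)$ is $1/w$. Since $k/w\to0$, the total variation is again $o(1)$.

*Passing to Gaussian variables.* Replace a one by a draw from $N(\mu,1)$. Replace a zero by a draw from the density proportional to $(2\varphi(x)-\varphi(x-\mu))_+$. A fair bit is mapped to $N(0,1)$, up to total variation
$$
\int(\varphi(x-\mu)-2\varphi(x))_+\,dx\le n^{-3}.
$$
On the diagonal, use $\mu/\sqrt2$ and multiply the result by $\sqrt2$. As usual, the sampling is done to a finite precision that costs $o(1)$ in total variation. We obtain a matrix from the Gaussian orthogonal ensemble, shifted by $\mu1_{\mathcal C}1_{\mathcal C}^\top$ if there is a clique.

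*Rotating.* Conjugate by the block diagonal orthogonal matrix whose blocks are normalized $\ell\times\ell$ Hadamard matrices, each lying inside one part. The law of the noise is unchanged. Each block contains at most one clique vertex. So the shift becomes $\nu\xi\xi^\top$, where $\xi$ has entries in $\{0,\pm1\}$ and exactly $M=k\ell$ of them are nonzero.

Declare an edge wherever an off-diagonal entry is negative, and keep it with probability $\rho$. The edge probabilities are then $p(1-t\xi_i\xi_j)$, with $\xi=0$ if there is no clique. Generate all remaining edges from $P^0$. We have $M=o(n)$ and $M\ge ck/(\delta\sqrt{\ln n})>2n^{1/2-\varepsilon}/\delta$. Lemma 4 gives $D_L\ge c\rho k^2/\ln n\ge dn^{-\varepsilon}$ for large $n$. ∎

### 7.5 Proof of Theorem 5

The lower bound follows from Section 7.2, because the matrices $P^\sigma$ satisfy A3.

For the upper bound, let $\epsilon$ be a small constant. Since $s\ge C\ln n$, with probability $1-o(1)$ no edge is deleted and $\max_{i,k}|\Xi_i1_{G_k}|\le\epsilon\delta d$. This follows from Bernstein's inequality. Algorithm 2 at level $K$ returns a labeling with at most $Cn/\sqrt s\le\epsilon n$ errors.

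Given a labeling with communities $G_k'$ and $m\le\epsilon n$ errors, move each node $i$ to the community that maximizes
$$
A_i1_{G_k'}\big/\big(1_{G_k'}^\top A1_{G_k'}\big)^{1/2}.
$$
By (1) and Lemma 1(i), the denominator is $\Theta(G_k')(1+O(\epsilon\delta))$. The ratio $P_i1_{G_k'}/(\theta_i\Theta(G_k'))$ is $1+O(\epsilon\delta)$ for $k=z(i)$, and at most $e^{-\kappa\delta}+O(\epsilon\delta)$ otherwise.

So $i$ is labeled correctly unless $|\Xi_i(1_{G_k'}-1_{G_k})|>\epsilon\delta d$ for some $k$. By Lemma 1(i), at most $Cm/(\epsilon^2s)\le m/2$ nodes are of this kind. After $O(\ln n)$ rounds the labels are exact.

Now accept if (T4) holds for these labels and some $\pi:[K]\to[L]$, with $r_*$ replaced by $\sqrt n$. By the last statement of Lemma 1 and by (4), a null pair is accepted. Steps 3 and 4 of Section 7.1, with $S=\emptyset$, show that acceptance implies $D_L(P)\le C\sqrt n$. ∎

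### 7.6 Supplementary statements and their proofs

**Lemma 1.** *Given $\gamma\in(0,1]$, one can choose $C_0$, and then $C$ and $s_0$, so that the following is true for $(P,z)\in\mathcal P$ and $s\ge s_0$. With probability at least $1-\alpha/2$, for all $k,l,l'$ and all sets $T$ with $|T|\le m_1$:*

*(i) $\|\Xi\|^2\le Cd$.*

*(ii) $|1_T^\top\Xi1_T|\le\gamma\rho\delta m_0^2$ if $|T|=m_0$.*

*(iii) $\|\Xi_Tf\|^2\le Cdr_*$ for $f\in\mathcal F(P,z)$.*

*(iv) $|F(G_k,1_{G_l}-\beta1_{G_{l'}})|\le Cdr_*$ for $|\beta|\le\kappa^{-2}$.*

*(v) $\sum_{j\in T}|(\Xi_{G_k}^\top\Xi_{G_k}1_{G_l})_j|\le Cdr_*$.*

*(vi) $\|\Pi_R\Xi_R1_{G_l}\|^2\le Cdr_*$, where $R=G_k\triangle T$ and $\Pi_R$ is the projection on the column space of $P_R$.*

*If $d\ge C\ln n$, then (iv), and (vi) with $T=\emptyset$, hold with $\sqrt n$ in place of $r_*$.*

**Proof.** We use a bounded number of events. Each can be given probability as close to one as needed by enlarging the constants. Recall that $s\le d\le n$.

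*Deleted edges and (i).* We have $\mathbb Ee^{\deg(i)}\le e^{2d}$. By Markov's inequality, at most $10n/d$ nodes have degree above $8d$, and their squared degrees sum to at most $Cn/d$.

Theorem 2.1 of Le et al. (2017) implies the following when $\max_{ij}nP_{ij}\le d$. With probability at least $1-1/n$, if the edge weights at any $10n/d$ or fewer nodes are reduced so that all degrees become at most $d'$, then the new adjacency matrix is within $C(\sqrt d+\sqrt{d'})$ of $\mathbb EA$ in operator norm. Since $\|P-\mathbb EA\|\le\rho$, this gives (i).

Let $X=A-\mathbb EA$. Then $E=X-\Xi=A-\hat A+\operatorname{diag}P$ is nonnegative. Let $e$ and $e'$ be the vectors of row sums of $E$ and of $A-\hat A$. Charging each deleted edge to its endpoint of larger degree, we get
$$
\|e'\|^2\le\sum_i\deg(i)\,e_i'\le2\sum_{\deg(i)>8d}\deg(i)^2\le Cn/d .
$$
Hence $\|e\|^2\le C(n/d+d)$, and
$$
\|e\|^2+\sqrt{nd}\,\|e\|\le Cd(\sqrt n+n/d)\le Cdr_*. \tag{10}
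$$

For bounded $f$ we have $\|Ef\|\le C\|e\|$ and $\|Xf\|+\|\Xi f\|\le C\sqrt{nd}$. Also $\sum_{ij}|X_{ij}^2-\Xi_{ij}^2|\le2\sqrt n\|e\|$. For any set $G$, the vector
$$
X_G^\top X_Gf-\Xi_G^\top\Xi_Gf=E_G^\top X_Gf+\Xi_G^\top E_Gf
$$
has $\ell_1$ norm at most $C\sqrt{nd}\,\|e\|$. By (10), it suffices to prove (iii)–(vi) with $X$ in place of $\Xi$.

*(ii).* For a fixed $T$, Bernstein's inequality gives
$$
\mathbb P\big(|1_T^\top X1_T|>\gamma\rho\delta m_0^2/2\big)\le2\exp(-c\gamma^2C_0m_0\ln s).
$$
There are at most $(3s)^{m_0}$ sets $T$. Further, $1_T^\top E1_T\le\sqrt{m_0}\|e'\|+m_0\le Cm_0$, while $\rho\delta m_0\ge C_0$. So (ii) holds for large $C_0$.

*(iii).* Bernstein's inequality gives $\mathbb P((X_if)^2>ud)\le2e^{-cu}+2e^{-c\sqrt{ud}}$. Therefore $\mathbb E((X_if)^2/d-C\ln s)_+\le C/s$. Sum over all $i$ and apply Markov's inequality. We get $\|X_Tf\|^2\le Cd(|T|\ln s+n/s)$ for all $T$ at once.

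*(iv).* The expression is a quadratic polynomial in $\beta$. Each coefficient is a sum of products $X_{ij}X_{ij'}$, $j\ne j'$, with bounded weights. Products that correspond to different paths of length two are centered and uncorrelated. So each coefficient has second moment at most $Cn^3\rho^2=Cnd^2$, and Chebyshev's inequality applies.

*(v).* Put $f=1_{G_l}$ and $\zeta_{ij}=X_if-X_{ij}f_j$. The $j$th coordinate of the vector in (v) is
$$
w_j+f_j\sum_{i\in G_k}X_{ij}^2,\qquad\text{where}\quad w_j=\sum_{i\in G_k\setminus\{j\}}X_{ij}\zeta_{ij}.
$$
The second term sums over $T$ to at most $Cdm_1+2\|e\|^2$.

Let $\chi(x)=x^2e^{|x|/d}$. We have $\mathbb E\chi(|X_if|+1)\le Cd$, so we may assume that $\sum_i\chi(|X_if|+1)\le Cnd$. This implies all the events $\mathcal E_j=\{\sum_{i\ne j}\chi(\zeta_{ij})\le Cnd\}$.

The variables $\zeta_{ij}$, $i\ne j$, are independent of the edges at $j$. Also $\mathbb Ee^{\tau X_{ij}}\le\exp(\rho\tau^2e^{|\tau|})$ for all real $\tau$. Conditioning on the $\zeta_{ij}$ therefore gives $\mathbb E[e^{|w_j|/d};\,\mathcal E_j]\le C$. By Markov's inequality, we may assume that $\sum_je^{|w_j|/d}\le Cn$. Finally, the inequality $x\le\ln s+e^x/s$ gives
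$$
\sum_{j\in T}|w_j|\le d\,(|T|\ln s+Cn/s).
$$

*(vi).* There are at most $\exp(Cm_1\ln s)$ sets $R$. For each of them fix an orthonormal basis of the column space of $P_R$, which has at most $K^2$ vectors. Split a basis vector as $x'+x''$, where $x'$ holds its $m_1$ largest coordinates in absolute value. The contribution of $x'$ is bounded by (iii).

Since $\|x''\|_\infty\le m_1^{-1/2}$, the variable $\langle x'',X_R1_{G_l}\rangle$ is a sum of independent centered terms bounded by $2m_1^{-1/2}$. Its variance is at most $2d$. Bernstein's inequality and the union bound show that its square is at most $C(dm_1\ln s+m_1\ln^2s)\le Cdr_*$.

*The last statement.* If $d\ge C\ln n$, we may assume that no edge is deleted. Then $\|e\|^2\le d$, and the bound in (10) becomes $Cd\sqrt n$. The proof of (iv) gives the same order. Finally, $\mathbb E\|\Pi_{G_k}X_{G_k}1_{G_l}\|^2\le Cd$. ∎

**Lemma 2.** *Let $P$ have entries in $[\kappa'\rho,\rho]$, and let $\eta\le1$. Let $R_1,R_2$ be disjoint sets of rows and $I_1,I_2$ disjoint sets of columns. Suppose that*
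$$
\Big|\ln\frac{P_{ij}P_{i'j'}}{P_{ij'}P_{i'j}}\Big|\ge\eta\qquad\text{for all } i\in R_1,\ i'\in R_2,\ j\in I_1,\ j'\in I_2 .
$$
*If $Q$ has rank at most one on $(R_1\cup R_2)\times(I_1\cup I_2)$, then*
$$
\|P-Q\|_F^2\ge c\rho^2\eta^2\min(|R_1|,|R_2|)\min(|I_1|,|I_2|).
$$

**Proof.** Pair the rows of $R_1$ with those of $R_2$, and the columns of $I_1$ with those of $I_2$. This gives disjoint $2\times2$ submatrices. On each of them $Q$ is singular. On each of them $P$ has norm at most $2\rho$ and determinant at least $c\rho^2\eta$ in absolute value, so its smaller singular value is at least $c\rho\eta$. ∎

**Lemma 3.** *Let $(P^0,z^0)$ be assortative.*

*(a) Any $Q\in\mathcal N_K$ with labels $z$ satisfies $\mathrm{Ham}(z,z^0)\le C\|Q-P^0\|_F/(\rho\delta)$.*

*(b) There is $\gamma\in(0,1]$, depending only on $K$ and $\kappa$, with the following property. Let $(P,z)\in\mathcal P$ and $\|P-P^0\|_F^2\le C'd$. Suppose that $s\ge C''$ and $m=\mathrm{Ham}(z,z^0)\ge C''n/s$, where $C''$ depends on $K,\kappa,C'$. Then there is a set $T$ with $|T|\ge m/(2K^2)$ such that $P^0_{ij}-P_{ij}\ge3\gamma\rho\delta$ for all $i,j\in T$.*

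**Proof.** (a) Let $h$ be the largest number such that some $G_k$ contains $h$ nodes from each of two communities of $z^0$. Apply Lemma 2 with these two sets as both rows and columns. By A3, $h\le C\|Q-P^0\|_F/(\rho\delta)$.

Map each $G_k$ to the community of $z^0$ that it meets most. If this map is a bijection, then $\mathrm{Ham}(z,z^0)\le K^2h$. Otherwise some community of $z^0$ has at most $Kh$ nodes, and $\mathrm{Ham}(z,z^0)\le n\le Kh/\kappa'$.

(b) Match the labels optimally. By (a), each $J_k=G_k\cap G_k^0$ has at least $\kappa n/2$ nodes. Call $i$ good if $\|P_i-P_i^0\|\le\epsilon\rho\delta\sqrt n$. At most $C'n/(\epsilon^2s)\le m/2$ nodes are not good. So there are $k\ne l$ and a set $T$ of at least $m/(2K^2)$ good nodes with $z=k$ and $z^0=l$.

Since $P$ has rank one on $G_k\times G_k$,
$$
P_{ij}=\frac{(P_i1_{J_k})(P_j1_{J_k})}{1_{J_k}^\top P1_{J_k}},\qquad i,j\in T .
$$
Replacing $P$ by $P^0$ on the right changes it by a factor $1+O(\epsilon\delta+\delta\sqrt{C'/s})$. Under $z^0$, the sets $T$ and $J_k$ lie in different communities. By (1) and A3, the expression with $P^0$ is therefore at most $e^{-2\kappa'\delta}P^0_{ij}$. For small $\epsilon$ and large $C''$, we get $P_{ij}\le e^{-\kappa'\delta}P^0_{ij}$. ∎

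**Lemma 4.** *For a small enough constant $c_0$, the matrices of Section 7.2 have the following properties.*

*(a) Suppose that $\eta\le c_0\delta$ and that each sign occurs on at least a quarter of $G_1$. Then $(P^\sigma,z^0)$ lies in $\mathcal P$ and satisfies A3, and $D_L(P^\sigma)\ge c\rho\eta^2n^2$.*

*(b) Suppose that $\|\xi\|^2\le c_0n$. Then $(P^\xi,z^\xi)\in\mathcal P$, $\mathrm{Ham}(z^\xi,z^0)=M$, and $D_L(P^\xi)\ge c\rho\delta^2M^2$.*

**Proof.** The inequalities A1 and A2, A3 in part (a), and the value of $\mathrm{Ham}$ follow directly from the construction. Clearly $(P^\sigma,z^0)$ is a PABM.

In $P^\xi$, a community of $z^\xi$ that contains no mimics has identical rows, so all its blocks have rank one. Up to repeated rows and columns, the other blocks are
$$
p\begin{pmatrix}1-t&b\\b&1\end{pmatrix}\ \text{ on the diagonal},\qquad
p\begin{pmatrix}1+t&b\\b&\frac{1-t}{1+t}\end{pmatrix}\ \text{ between communities 2 and 3}.
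$$
Both are singular, since $b^2=1-t$. So $(P^\xi,z^\xi)$ is a PABM.

We turn to the distances. Let $P$ be either of the two matrices, so that $\|P-P^0\|_F\le c_0\rho\delta n$. Let $Q\in\mathcal N_L$ have maps $z'$ and $\pi'$. We may assume that $\|Q-P\|_F\le c_0\rho\delta n$, since otherwise the bounds hold.

By Lemma 3(a), after relabeling, $z'$ and $z^0$ differ on at most $Cc_0n$ nodes. Call a node *regular* if they agree on it and it is not a mimic. For small $c_0$, each $G_k$, each $W_a$ and each sign class of $\sigma$ contains at least $cn$ regular nodes.

Among the $L+1$ communities $1,2,K-L+2,\dots,K$, two have the same value of $\pi'$. Suppose that they are not communities 1 and 2. Then one of them forms a meta-community $a\ge2$ of $P^0$. Apply Lemma 2, using the regular nodes of $W_1$ and $W_a$ as rows and those of the two communities as columns. The cross ratio is $1-t$ or its inverse, so $\|P-Q\|_F\ge c\rho\delta n$, which suffices.

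We may therefore assume that $\pi'(1)=\pi'(2)$. Let $I_1$ and $I_2$ be the sets of regular nodes in $G_1$ and in $W_1$. Then $Q$ has rank at most one on the rows of any of its communities and the columns $I_1\cup I_2$.

For (a), take as rows the regular nodes of the two sign classes. The cross ratio is $(1+\eta)/(1-\eta)$ or its inverse, and Lemma 2 gives the claim.

For (b), choose a set $T$ of at least $M/(2K)$ mimics with a common value of $\xi$ and a common label $z'=k$.

- If $k=1$, use $T$ and $I_1$ as both rows and columns. The cross ratio is $(1-t)(1-ty^2)/(1+ty)^2\le1-t$.
- If $k\ne1$, use $T$ and the regular nodes of $G_k$ as rows, and $I_1,I_2$ as columns. For a row in $T$, the ratio of an entry in $I_1$ to an entry in $I_2$ is $(1+ty)/b$. For a row in $G_k$, it is $b$ if $k=2$, $(1+t)/b$ if $k=3$, and $1$ otherwise. Since $0\le y\le1/2$, the logarithms of the two ratios differ by at least $ct$.

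In both cases Lemma 2 gives $\|P-Q\|_F^2\ge c\rho^2\delta^2M^2$. ∎
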